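# Height Measures Running Time: Direct and Inverse Approximation Theorems for Nested ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many parameters a nested ReLU network (NestNet) needs to approximate any given continuous function $f$ on $[0,1]^d$. Let all parameters lie in $\{0,\pm\frac12,\pm1\}$. Let $\pi$ range over the programs that compute $f$ to the required accuracy, with length $|\pi|$ and running time $T$. If the height is free, the optimal number of parameters has the order of $\min(|\pi|/\log|\pi|+\log T)$. At height $s$ and bounded width, it is $\min(|\pi|+T^{1/s})$ up to logarithmic factors. With real parameters in $[-1,1]$ and free height, it has the order of the logarithm of the optimal size of a standard ReLU network. In each case the upper and lower bounds match, apart from a factor two in the error and explicit additive terms. It follows that, in fixed dimension, no efficiently computable architecture improves on NestNets by more than a constant factor in storage. It also follows that a function computable by a full-grid method needs only $\mathcal O(d^4+d\log(1/\varepsilon))$ five-valued parameters.

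## 1 Introduction

In this paper, we determine what the height of a neural network contributes to the approximation of each individual function. Height was introduced by Shen, Yang and Zhang [21]. In their NestNets, the activation functions of a network of height $s$ are networks of smaller height, and a repeated activation is paid for once. They proved that $\mathcal O(n)$ parameters approximate Lipschitz functions on $[0,1]^d$ with error $\mathcal O(n^{-(s+1)/d})$. For standard ReLU networks the optimal order is $n^{-2/d}$ [24].

That construction stores a table of function values in the digits of a few real parameters, and its gain depends on those digits. If parameters come from a fixed finite set, there are only $2^{\mathcal O(n\log n)}$ NestNets of size $n$. The Lipschitz ball has metric entropy of order $\varepsilon^{-d}$, so the worst-case error is then at least of order $(n\log n)^{-1/d}$ at every height.

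Worst-case rates therefore leave the basic questions open. Which functions benefit from height? Does a benefit remain when the parameters are short? Could a fourth architectural dimension bring another gain?

We answer these questions with direct and inverse theorems, which are compared with earlier results in Table 1.

**Table 1.** Number of parameters needed for uniform error $\varepsilon$. Minima are over programs $\pi$ computing the target in time $T$. Section 2.1 gives the exact statements.

| architecture | parameters | target | size | reference |
|---|---|---|---|---|
| standard network | real | worst Lipschitz function | $\varepsilon^{-d/2}$ | [24] |
| height $s$ | real | worst Lipschitz function | $\mathcal O(\varepsilon^{-d/(s+1)})$ | [21] |
| free height | five values | each continuous function | $\min(\lvert\pi\rvert/\log\lvert\pi\rvert+\log T)$ | Theorem 2.2 |
| height $s$, bounded width | five values | each continuous function | $\min(\lvert\pi\rvert+T^{1/s})$ | Theorem 2.3 |
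| free height | in $[-1,1]$ | each continuous function | logarithm of the standard size | Theorem 2.4 |

There are three main contributions. First, we characterize the optimal size of a NestNet with five-valued parameters, up to absolute constant factors. This shows that nesting scalar activations is a universal way of sharing parameters. Second, we identify the role of each level: height $s$ takes the $s$-th root of the running time. Third, we show that with bounded real parameters, height reduces the optimal network size to its logarithm. The reduction applies to every target, including those that standard networks already approximate efficiently.

Section 2 states the theorems, outlines their proofs and reviews earlier work. Section 3 derives applications, and Section 4 concludes. The appendix contains the full proofs of the theorems.

## 2 Main results and related work

We begin with definitions and statements, then explain the proof ideas, and finally compare the results with the literature.

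### 2.1 Main results

The NestNets of height $0$ are the identity and $\sigma(x)=\max\{0,x\}$. Both have size $0$. For $s\ge1$, a NestNet of height at most $s$ has the form

$$\phi=\mathcal L_m\circ\vec g_m\circ\cdots\circ\mathcal L_1\circ\vec g_1\circ\mathcal L_0. \tag{1}$$

Here the $\mathcal L_i$ are affine maps, and each $\vec g_i$ acts coordinatewise by scalar NestNets of height at most $s-1$.

The *size* of $\phi$ is the number of entries in its matrices and biases, zeros included, plus the sizes of its distinct activations. This is the count used in [21]. In particular, a subnetwork that occurs inside two different activations is paid for twice. The *width* is the largest number of neurons in a hidden layer, at any level. We call $\phi$ *quantized* if all its parameters, at all levels, belong to

$$\mathbb A=\{0,\pm\tfrac12,\pm1\}.$$

Throughout, $f:[0,1]^d\to[0,1]$ is continuous, $0<\varepsilon\le\frac14$, logarithms have base two, and $\ell_\varepsilon=\lceil\log(1/\varepsilon)\rceil$.

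Let $\mathrm{Size}_s(f,\varepsilon)$ be the least size of a quantized network (1) of height at most $s$ with $\|\phi-f\|_{L^\infty([0,1]^d)}\le\varepsilon$. The value $s=\infty$ leaves the height free. We write $\mathrm{Size}_{s,w}$ when the width is also required to be at most $w$. We write $\mathrm{Size}^{\mathbb R}_s$ when $\mathbb A$ is replaced by $[-1,1]$.

Next, fix an efficient universal multitape Turing machine $\mathsf U$. Given a suitable program prefix, it simulates $t$ steps of any fixed multitape machine in $\mathcal O(t\log t)$ steps, for $t$ at least the input length [10]. Put $G_k=\{0,2^{-k},\dots,1-2^{-k}\}$. A point of $G_k^d$ is written as $d$ strings of $k$ binary digits.

**Definition 2.1.** A binary string $\pi$ *computes $f$ within $\varepsilon$ in time $T\in\mathbb N$* if there is $k\ge1$ with $|\pi|+dk<T$ such that the following holds. For every $\xi\in G_k^d$, the machine $\mathsf U$ halts on $(\pi,\xi)$ within $T$ steps and prints a binary fraction $\mathsf U(\pi,\xi)\in[0,1)$ satisfying

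$$|\mathsf U(\pi,\xi)-f(x)|\le\varepsilon\qquad\text{for all }x\in[0,1]^d\text{ with }\|x-\xi\|_\infty\le2^{1-k}.$$

The program may depend on $\varepsilon$ and may contain a table. Thus every continuous $f$ has one, and no computability assumption is made. Minimizing over all such pairs $(\pi,T)$, define

$$\mathrm{Cost}_s(f,\varepsilon)=\min\big(|\pi|+T^{1/s}\big),\qquad \mathrm{Cost}_\infty(f,\varepsilon)=\min\Big(\frac{|\pi|}{\log(|\pi|+2)}+\log T\Big).$$

The letters $c,C,C_0$ denote positive constants that depend only on $\mathsf U$. The notation $\widetilde{\mathcal O}(t)$ means a bound $C't(\log(t+2))^{C'}$, where $C'$ may also depend on $d$, $s$ and, when it is present, $w$.

**Theorem 2.2.** For every $d$, $f$ and $\varepsilon$,

$$\mathrm{Size}_\infty(f,\varepsilon)\le C\big(\mathrm{Cost}_\infty(f,\varepsilon)+d^4\big),$$

$$\mathrm{Cost}_\infty(f,2\varepsilon)\le C\big(\mathrm{Size}_\infty(f,\varepsilon)+\log\ell_\varepsilon\big).$$

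**Theorem 2.3.** Let $s\in\mathbb N^+$ and $w\ge C_0d$. For every $f$ and $\varepsilon$,

$$\mathrm{Size}_{s,w}(f,\varepsilon)\le Cd^4s\,\mathrm{Cost}_s(f,\varepsilon),$$

$$\mathrm{Cost}_s(f,2\varepsilon)\le\widetilde{\mathcal O}\big(\mathrm{Size}_{s,w}(f,\varepsilon)+\ell_\varepsilon^{1/s}\big).$$

Without any restriction on the width,

$$\mathrm{Cost}_{s+1}(f,2\varepsilon)\le\widetilde{\mathcal O}\big(\mathrm{Size}_s(f,\varepsilon)+\ell_\varepsilon^{1/s}\big).$$

The third theorem compares NestNets directly with standard networks.

**Theorem 2.4.** For every $d$, $f$ and $\varepsilon$,

$$c\log\mathrm{Size}^{\mathbb R}_1(f,2\varepsilon)\le\mathrm{Size}^{\mathbb R}_\infty(f,2\varepsilon)\le C\big(\log\mathrm{Size}^{\mathbb R}_1(f,\varepsilon)+\log\ell_\varepsilon+d^4\big).$$

The upper bound is attained with all parameters but one in $\mathbb A$.

The terms containing $\ell_\varepsilon$ account for reading and writing digits, which a program must do even for $f(x)=x$. They are redundant as soon as $f$ is $C^2$ and not affine on some line segment. For such $f$, Lemma A.2 shows that every approximant of size $n$ and height at most $s$, with arbitrary real parameters, satisfies

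$$\ell_\varepsilon\le C_f\min\{2^n,(n+1)^s\}. \tag{2}$$

Theorems 2.2 and 2.3 immediately identify the functions that have a prescribed approximation rate.

**Corollary 2.5.** Fix $f$, $s$, $w\ge C_0d$ and $a>0$, and let $\varepsilon\to0$.

1. $\mathrm{Size}_{s,w}(f,\varepsilon)\le\varepsilon^{-a+o(1)}$ if and only if $f$ is computed within $\varepsilon$ by programs of length at most $\varepsilon^{-a+o(1)}$ in time at most $\varepsilon^{-sa+o(1)}$.
2. $\mathrm{Size}_\infty(f,\varepsilon)=\mathcal O(\ell_\varepsilon)$ if and only if $f$ is computed within $\varepsilon$ by programs of length $\mathcal O(\ell_\varepsilon\log\ell_\varepsilon)$ in time $\varepsilon^{-\mathcal O(1)}$.

### 2.2 Sketch of proving Theorems 2.2–2.4

The central task is to carry out $m^s$ steps of a Turing machine with height $s$ and $\mathcal O(sm)$ parameters. An activation receives and returns only one number. Packing the whole memory into that number at every step would square the running time. The construction avoids this loss in three steps.

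1. **Pass only the accessible memory.** In $B$ steps, a stack machine sees only the top $B$ symbols of each stack. We pass these symbols followed by the untouched tail of one stack, and receive that stack back, updated. Then $\mathcal O(m)$ operations on blocks of length $B$ perform one operation on blocks of length $mB$.
2. **Use one activation per level.** Each level needs several routines, and each routine calls several routines of the level below. Storing them separately would repeat their subnetworks. We place all routines of a level on disjoint intervals of a single activation.
3. **Read the input by differentiation.** The slope of a suitable sum of sawtooth functions at $x$ is, up to scaling, exactly the code of the stack of binary digits of $x$. One finite difference thus reads all digits at once. A median over $2d+1$ shifts removes the failures near grid boundaries.

For the inverse theorems, the description of a network serves as a program. Unfolding the network gives about $n^s$ operations on numbers with about $n^s$ digits, so direct evaluation takes time about $n^{2s}$. To recover the exponent $s$, we repeatedly replace the current state by a short integer vector that causes the same upcoming ReLU decisions.

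### 2.3 Related work

#### Discussion from an approximation perspective

The rates in [21, 24] concern the worst function in a class. Mao and Xu [16] point out that fast rates per parameter need not be fast rates per bit. Approximation spaces of standard networks are studied in [8], and networks with very small parameter alphabets in [9].

Kratsios et al. [12] compile circuits into standard networks gate by gate, so the network size follows the circuit size. Jacot [11] relates circuit size to a weight norm of residual networks. In the present results, the cost of computation enters only through a root or a logarithm, with matching inverse bounds.

#### Discussion from a parameter-sharing perspective

Repeating one fixed ReLU module suffices for universal approximation [25]; see also [1]. Liang and Chen [14] obtain the sharp worst-case Lipschitz error $(JT)^{-1/d}$ for $J$ stored modules and $T$ calls. In such models the number of calls is a separate resource. A NestNet must produce its repetitions through its own counted parameters.

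In [20], a few parameters carry all information about the target, while the target-independent part of the network is large. Theorem 2.4 counts that part as well.

#### Connection to algorithmic information theory

The closest characterization we know is due to Mușat [17]. For looped transformers on strings, the least number of nonzero constant-precision weights has order $K/\log K$, where $K$ is Kolmogorov complexity. Running time is free in that model. Our term $|\pi|/\log|\pi|$ has the same source, namely information stored in the wiring. An earlier link between recurrent networks and Kolmogorov complexity appears in [3].

The quantity $\mathrm{Cost}_\infty$ is a variant of Levin's complexity $|\pi|+\log T$ [13]. Corollary 3.4 below parallels a result of [2] on that measure. Nested definitions of multivariate Boolean functions were studied in [5].

Several of our tools have earlier sources:

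- Coding stacks by points of a Cantor set is due to Siegelmann and Sontag [22]. Recursion on the accessible part of a tape appears in [18].
- Sums of sawtooth functions and the piece-counting argument behind (2) appear in [23].
- Repair by medians comes from [15]. The version with $2d+1$ shifts is used in [14].
- Our evaluation procedure combines the sign-preserving rounding of Frank and Tardos [7], fast lattice reduction [6], and the recursion pattern of the fast Euclidean algorithm [19].

## 3 Applications

We apply the main theorems to other architectures, to high-dimensional targets, and to the comparison of different heights.

### 3.1 Other architectures

Consider any architecture whose forward pass is performed by a fixed Turing machine. Examples are finite-precision convolutional networks, looped transformers and hypernetworks. Suppose a model stored in $P\ge2$ bits computes $f$ within $\varepsilon$ in time $T$, in the sense of Definition 2.1. Its weights, preceded by a fixed interpreter, form a program. Hence

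$$\mathrm{Size}_\infty(f,\varepsilon)=\mathcal O\big(P/\log P+\log T+d^4\big),$$

with a constant depending only on the interpreter.

A quantized NestNet of size $n$ is stored in $\mathcal O(n\log n)$ bits. For fixed $d$, it therefore matches the given model with $\mathcal O(P)$ bits whenever $T\le2^{\mathcal O(P/\log P)}$. A fourth architectural dimension could save more than a constant factor in storage only by exceeding this time bound.

The first and last inequalities of Theorem 2.3 also show that one more level of height replaces arbitrary width.

**Corollary 3.1.** For $w\ge C_0d$ and every $f$ and $\varepsilon$,

$$\mathrm{Size}_{s+1,w}(f,2\varepsilon)\le\widetilde{\mathcal O}\big(\mathrm{Size}_s(f,\varepsilon)+\ell_\varepsilon^{1/s}\big).$$

### 3.2 High-dimensional targets

Suppose one algorithm, given $d$ and $\ell_\varepsilon$, computes $f_d$ within $\varepsilon$ in time $(d/\varepsilon)^{\mathcal O(d)}$. This is the usual cost of a method on a full tensor grid. Theorem 2.2 gives

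$$\mathrm{Size}_\infty(f_d,\varepsilon)=\mathcal O\big(d^4+d\log(1/\varepsilon)\big).$$

Neither the parameter count nor the number of stored bits suffers from the curse of dimensionality. Small NestNets are also preserved by high-dimensional integration and optimization.

**Corollary 3.2.** Let $g:[0,1]^{2d}\to[0,1]$ be $1$-Lipschitz in the maximum norm. Let $f(x)$ be either $\int_{[0,1]^d}g(x,y)\,dy$ or $\max_{y\in[0,1]^d}g(x,y)$. Then

$$\mathrm{Size}_\infty(f,2\varepsilon)\le C\big(\mathrm{Size}_\infty(g,\varepsilon)+d\ell_\varepsilon+d^4\big).$$

*Proof.* Take an optimal network for $g$, of size $n$, and put $k=\ell_\varepsilon+2$. Given $\xi\in G_k^d$, evaluate the network at $(\xi,\zeta)$ for all $\zeta\in G_k^d$. Take the mean or the maximum, and print the nearest point of $G_k$. The error is at most $\varepsilon+2^{1-k}+2^{-k}\le2\varepsilon$. This program has length $\mathcal O(n\log n)$. By Theorem A.4(a), its time is $2^{\mathcal O(n+dk)}$. Apply Theorem A.3(b) with $s=\max\{3,\lceil\log T\rceil\}$. ∎

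### 3.3 The gain from height with quantized parameters

Every additional level improves the rate, already for an elementary function.

**Corollary 3.3.** For $f(x)=e^{-x}$ on $[0,1]$ and each fixed $s$,

$$c_s\ell_\varepsilon^{1/s}\le\mathrm{Size}_s(f,\varepsilon)\le\widetilde{\mathcal O}(\ell_\varepsilon^{1/s}),\qquad \mathrm{Size}_\infty(f,\varepsilon)\asymp\log\log(1/\varepsilon).$$

*Proof.* The function can be evaluated to $k$ digits in time $\widetilde{\mathcal O}(k)$ [4]. Theorems 2.2 and 2.3 give the upper bounds, and (2) gives the lower bounds. ∎

Whether height enlarges the class of Lipschitz functions that have networks of polylogarithmic size is equivalent to a classical open question. Recall that $\mathsf{EXP}$ consists of the languages decidable in time $2^{j^{\mathcal O(1)}}$ on words of length $j$. The class $\mathsf{P/poly}$ consists of those with Boolean circuits of polynomial size.

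**Corollary 3.4.** The following are equivalent.

1. There is a Lipschitz $f:[0,1]\to[0,1]$ for which $\mathrm{Size}_\infty(f,2^{-\ell})$ is polynomially bounded in $\ell$ and $\mathrm{Size}_1(f,2^{-\ell})$ is not.
2. $\mathsf{EXP}\not\subseteq\mathsf{P/poly}$.

*Proof.* Let $A\in\mathsf{EXP}\setminus\mathsf{P/poly}$. For each $j$, divide $[2^{-j-1},2^{-j}]$ into $2^j$ equal intervals $I_u$, indexed in order by $u\in\{0,1\}^j$. The function

$$f(x)=\sum_{u\in A}\operatorname{dist}(x,\mathbb R\setminus I_u)$$

is $1$-Lipschitz. To compute it within $2^{-\ell}$, it suffices to decide $A$ on words of length at most $\ell$. Theorem 2.2 therefore bounds $\mathrm{Size}_\infty(f,2^{-\ell})$ polynomially.

At the midpoint of $I_u$, the value of $f$ is $2^{-2j-2}$ if $u\in A$, and zero otherwise. A network with error $2^{-2j-4}$ thus decides $A$ on words of length $j$. Quantized networks of height one are evaluated in polynomial time, so a polynomial bound on $\mathrm{Size}_1$ would put $A$ in $\mathsf{P/poly}$.

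Conversely, assume $\mathsf{EXP}\subseteq\mathsf{P/poly}$. By Theorem A.4(a), each digit of the rounded value of a quantized NestNet is computable in exponential time from its description and the input. Hence it is computable by circuits of polynomial size.

Let $f$ be Lipschitz, with $\mathrm{Size}_\infty(f,2^{-\ell})$ polynomially bounded. Insert into these circuits a network with error $2^{-\ell-1}$, and use $k=\ell+\mathcal O(1)$ digits. Evaluating the circuits computes $f$ within $2^{-\ell}$, with polynomial program length and time. Theorem 2.3 then bounds $\mathrm{Size}_1(f,2^{-\ell})$ polynomially. ∎

## 4 Conclusion

We have characterized the approximation power of NestNets function by function. With quantized parameters, the size pays for the length of a program and for a root, or the logarithm, of its running time. With bounded real parameters, the optimal size is the logarithm of the optimal standard size.

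Three limitations remain. At fixed height and unrestricted width, we locate the time exponent only between $s$ and $s+1$. The forward pass uses exact arithmetic and performs all the work of the simulated program, so the savings concern storage. Finally, the theorems do not address training. It would be interesting to find the corresponding characterization when neuron values also have bounded precision.

## A Proof of main theorems

We derive the main theorems from two auxiliary ones, Theorems A.3 and A.4. These are proved in Sections B and D.

### A.1 Notations

Powers of a function denote iterates. Time always refers to multitape Turing machines. On such machines, arithmetic with $\beta$-bit integers takes time $\widetilde{\mathcal O}(\beta)$.

The *description* of a quantized NestNet lists, for the network and each subnetwork, the layer sizes, the parameters, and the index of each neuron's activation. At size $n$ there are at most $n$ subnetworks, layers and neurons. The description therefore has $\mathcal O(n\log n)$ bits. Note that $n\ge d+1\ge2$ for every network (1).

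A *scheme* with registers $R_1,\dots,R_r$ is a finite list of instructions of the forms

$$R_i\leftarrow0,\qquad R_i\leftarrow R_i+aR_j\ \ (j\ne i),\qquad R_i\leftarrow\sigma(R_i),\qquad R_i\leftarrow\varrho(R_i).$$

The last form is a *call* to a function $\varrho:\mathbb R\to\mathbb R$. Initially the registers hold the inputs, the constant $1$, and zeros. One register is read at the end.

A scheme is *quantized* if all coefficients $a$ lie in $\mathbb A$. Any fixed expression built from dyadic affine maps, $\sigma$, $|\cdot|$, $\min$ and $\max$ takes $\mathcal O(1)$ quantized instructions. Scratch registers can be cleared and reused.

**Lemma A.1.** Consider a scheme with $r$ registers and $L\ge1$ instructions that calls NestNets $\varrho_1,\dots,\varrho_p$. It is realized by a NestNet with outer width $r$ and size at most $Cr^2L+\sum_j\operatorname{size}(\varrho_j)$. The height is one more than the largest height called, or one if there are no calls. The outer parameters are $0$, $1$ and the coefficients of the scheme.

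*Proof.* Use one hidden layer to load the registers and one for each instruction. Give the identity activation to every neuron on which the instruction does not apply $\sigma$ or a call. ∎

**Lemma A.2.** Let $\phi$ have $d$ inputs, size $n$, height at most $s$, and width at most $w$, where $w\ge1$. Then $\phi$ is computed by a scheme without calls that has at most $d+1+2sw$ registers and

$$\Lambda\le C\min\{2^n,(n+1)^s\}$$

instructions. Its coefficients are $1$ and the parameters of $\phi$. Moreover:

1. If the parameters lie in $[-1,1]$, then $\phi$ is $2^\Lambda$-Lipschitz in the maximum norm.
2. If $f$ is $C^2$ and not affine on some segment, then $\|\phi-f\|_\infty\ge c_f4^{-\Lambda}$. In particular, (2) holds.

*Proof.* Give each nesting level two banks of $w$ registers, which hold consecutive layers alternately. If the outer network has $n_0$ parameters, it needs at most $C_1n_0$ instructions of its own and at most $n_0$ calls. Replace each call recursively by its scheme. If $\Lambda'$ is the largest length of these schemes, or zero if there are none, then

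$$\Lambda+C_1\le(n_0+1)(\Lambda'+C_1).$$

Each activation has size at most $n-n_0$ and height at most $s-1$. Since $n_0+1\le\min\{2^{n_0},n+1\}$, the bound on $\Lambda$ follows by induction.

Claim 1 holds because each instruction is $2$-Lipschitz.

For claim 2, restrict to a subsegment on which the second derivative of $f$ is bounded away from zero. Each instruction at most doubles the number of intervals on which all registers are affine. Thus $\phi$ is affine on an interval of relative length at least $2^{-\Lambda}$. The second difference of $f-\phi$ at the endpoints and midpoint of that interval gives the bound. ∎

We call this scheme the *unfolding* of $\phi$.

### A.2 Detailed proof of Theorems 2.2–2.4

The first auxiliary theorem turns programs into networks. It holds for every $\varepsilon>0$.

**Theorem A.3.** Suppose $\pi$ computes $f$ within $\varepsilon$ in time $T$, and let $s\in\mathbb N^+$. There are NestNets of height at most $s$, width at most $C_0d$ and uniform error at most $\varepsilon$ of each of the following kinds.

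- (a) Quantized, of size at most $Cd^4(|\pi|+sT^{1/s})$.
- (b) Quantized, of size at most $C\big(|\pi|/\log(|\pi|+2)+(d^4+s)T^{1/s}\big)$, provided $s\ge3$.
- (c) Of size at most $C(d^4+s)T^{1/s}$, with one parameter in $[-1,1]$ and all others in $\mathbb A$.

The second bounds the time needed to evaluate a network.

**Theorem A.4.** Given the description of a quantized NestNet $\phi$ of size $n$ and a point $\xi\in G_k^d$, the value $\phi(\xi)$ can be computed exactly within the following times.

- (a) $(2^n+k)^C$ in general.
- (b) $\widetilde{\mathcal O}(n^s+k)$ if the height is at most $s$ and the width is at most $w$.
- (c) $\widetilde{\mathcal O}(n(n^s+k))$ if the height is at most $s$.

In (b) and (c), the machine may depend on the quantities hidden in $\widetilde{\mathcal O}$.

*Proof of Theorems 2.2 and 2.3.* The first inequality of Theorem 2.3 follows from Theorem A.3(a). The first inequality of Theorem 2.2 follows from Theorem A.3(b) with $s=\max\{3,\lceil\log T\rceil\}$, for which $T^{1/s}\le2$.

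For the other inequalities, let $\phi$ have parameters in $[-1,1]$ and error at most $\varepsilon$. Let $\Lambda$ be the length of its unfolding, and put $k=\Lambda+\ell_\varepsilon+2$. We use the following observation.

> $(*)$ Suppose a program finds, for each $\xi\in G_k^d$, a number $y$ with $|y-\phi(\xi)|\le\varepsilon/4$, and prints the point of $G_k$ nearest to $y$. Then it computes $f$ within $2\varepsilon$.

Indeed, if $x\in[0,1]^d$ and $\|x-\xi\|_\infty\le2^{1-k}$, Lemma A.2 gives

$$|y-f(x)|\le\varepsilon/4+2^{\Lambda+1-k}+\varepsilon\le7\varepsilon/4.$$

Since $f(x)\in[0,1]$, passing to $G_k$ adds at most $2^{-k}\le\varepsilon/4$.

Now let $\phi$ be quantized, of size $n$. Take as program its description, preceded by an evaluator from Theorem A.4.

In case (a), the length is at most $Cn\log n$ and the time on $\mathsf U$ is at most $(2^n+\ell_\varepsilon)^C$. Hence $\mathrm{Cost}_\infty(f,2\varepsilon)\le C(n+\log\ell_\varepsilon)$.

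In cases (b) and (c), put $\nu=n+\ell_\varepsilon^{1/s}$, so that $k=\mathcal O(\nu^s)$. The length is $\widetilde{\mathcal O}(\nu)$. The times are $\widetilde{\mathcal O}(\nu^s)$ and $\widetilde{\mathcal O}(\nu^{s+1})$, respectively. This proves the remaining two inequalities. ∎

*Proof of Theorem 2.4.* A NestNet of size $n$ has height and width at most $n$. Its unfolding has at most $3n^2$ registers and $C2^n$ instructions. By Lemma A.1, it is realized at height one with size at most $2^{Cn}$, and its parameters remain in $[-1,1]$. This proves the lower bound.

For the upper bound, let $\phi$ have height one, size $W$, parameters in $[-1,1]$ and error at most $\varepsilon$. Its unfolding has length $\Lambda=\mathcal O(W)$. Round each coefficient toward zero to a multiple of $\eta=2^{-2\Lambda-\ell_\varepsilon-2}$.

For inputs in the cube, the registers are bounded by $2^t$ after $t$ instructions. The discrepancy $e_t$ caused by the rounding therefore satisfies $e_0=0$ and $e_{t+1}\le2e_t+2^t\eta$. Hence $e_\Lambda\le4^\Lambda\eta\le\varepsilon/4$.

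A program can store the rounded scheme and run it exactly. By $(*)$, it computes $f$ within $2\varepsilon$ in time $T\le(W+\ell_\varepsilon)^C$. Apply Theorem A.3(c) with $s=\lceil\log T\rceil$. ∎

## B Proof of Theorem A.3

Section B.1 introduces the stack coding and two propositions. Section B.2 assembles the network from them.

### B.1 Key ideas of proving Theorem A.3

Let $\Sigma=\{-1,0,1\}$. A *stack* is an infinite sequence $z=z_1z_2\cdots$ over $\Sigma$, with top symbol $z_1$. Its code is

$$\langle z\rangle=\sum_{l\ge1}4^{-l}z_l\in[-\tfrac13,\tfrac13].$$

The coding is injective. A finite word is coded after padding it with zeros, so that

$$\langle uz\rangle=\langle u\rangle+4^{-|u|}\langle z\rangle. \tag{3}$$

A *stack machine* with $\kappa$ stacks is given by maps $\delta_1,\dots,\delta_\kappa$ from $\Sigma^\kappa$ to words of length at most two. In one step, it removes the top symbols $a=(a_1,\dots,a_\kappa)$ and puts the word $\delta_i(a)$ on stack $i$.

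Such a machine simulates a Turing machine with alphabet $\Sigma$ and blank $0$ step for step. Each tape becomes two stacks, with the scanned cell on top of the right one. The state occupies the top symbols of a few further stacks. We code the initial state by zeros and let halted configurations stay unchanged. One stack machine will be fixed in Section B.2, so $\kappa$ is an absolute constant.

Let $u^1,\dots,u^\kappa$ be words of length $B$. Each step removes one symbol per stack. Hence $B$ steps transform $(u^1z^1,\dots,u^\kappa z^\kappa)$ into $(v^1z^1,\dots,v^\kappa z^\kappa)$, where the words $v^i$ depend only on $u^1,\dots,u^\kappa$.

Let $\tau(x)=1-|2x-1|$. The *routines of scale $B$* are the following $q=\kappa+5$ partial functions, where $z$ is an arbitrary stack:

$$\begin{aligned}
&D_B(x)=2^{-B}x, &&x\in[-1,1],\\
&\tau^B(x)\quad\text{and}\quad H_B(x)=\sum_{l=1}^B2^{-(B-l+1)}\tau^l(x), &&x\in[0,1],\\
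&P_B(\langle uz\rangle)=\langle z\rangle\quad\text{and}\quad V_B(\langle uz\rangle)=\sum_{l=1}^B2^{-(B-l+1)}u_l, &&u\in\Sigma^B,\\
&S_{B,i}(\langle u^1\cdots u^\kappa z\rangle)=\langle v^iz\rangle, &&u^1,\dots,u^\kappa\in\Sigma^B,\ 1\le i\le\kappa.
\end{aligned}$$

Their domains and ranges lie in $[-1,1]$. List them in a fixed order as $g_{B,1},\dots,g_{B,q}$. We say that $\varrho:\mathbb R\to\mathbb R$ *serves scale $B$* if

$$\varrho(4a+y)=g_{B,a}(y)\qquad\text{for all }a\text{ and all }y\text{ in the domain of }g_{B,a}.$$

Given such a $\varrho$, each routine takes $\mathcal O(1)$ quantized instructions. By (3), so does each of the following operations, in which all words have length $B$.

- **Split$_B$.** From $X=\langle uz\rangle$, compute $\langle z\rangle=P_B(X)$ and $\langle u\rangle=X-D_B^2(P_B(X))$.
- **Join$_B$.** From $\langle u\rangle$ and $\langle z\rangle$, compute $\langle uz\rangle=\langle u\rangle+D_B^2(\langle z\rangle)$.
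- **Run$_B$.** Split the codes $\langle u^iz^i\rangle$ of all $\kappa$ stacks. For each $i$, form $\langle u^1\cdots u^\kappa z^i\rangle$ by $\kappa$ joins and apply $S_{B,i}$. The results are the codes of the stacks $B$ steps later.

The next proposition, proved in Section C, supplies these routines.

**Proposition B.1.** For every integer $m\ge2$, there are functions $\varrho_1,\varrho_2,\dots$ such that $\varrho_t$ serves scale $m^t$. Each $\varrho_t$ is computed by a quantized scheme with $\mathcal O(1)$ registers and $\mathcal O(m)$ instructions. This scheme calls only $\varrho_{t-1}$, and has no calls if $t=1$. The constants do not depend on $t$ or $m$.

By Lemma A.1 and induction, $\varrho_t$ has height at most $t$, width $\mathcal O(1)$ and size at most $Ctm$.

The second proposition converts a real input into a stack.

**Proposition B.2.** Suppose $[y,y+h]\subseteq[\zeta,\zeta+2^{-K}]$, where $\zeta=0.b_1\cdots b_K$ in binary. Put $e_l=1-2b_l$. Then

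$$H_K(y+h)-H_K(y)=2^{K+1}h\,\langle e_Ke_{K-1}\cdots e_1\rangle.$$

*Proof.* On $[j2^{-l},(j+1)2^{-l}]$, the function $\tau^l$ has slope $(-1)^j2^l$. For $l\le K$, its slope on $[\zeta,\zeta+2^{-K}]$ is therefore $e_l2^l$. The slope of $H_K$ on that interval is

$$\sum_{l=1}^K2^{-(K-l+1)}2^le_l=2^{K+1}\sum_{l=1}^K4^{-(K-l+1)}e_l.\qquad∎$$

### B.2 Detailed proof of Theorem A.3

Let $k$ be as in Definition 2.1. Put $m=\lceil T^{1/s}\rceil\ge2$ and $K=m^s$. Then $k\le T\le K$, and $\varrho_s$ serves scale $K$. Encode the pair $(k,\pi)$ as a word $\hat\pi$ over $\{\pm1\}$, consisting of a self-delimiting binary code for $k$ followed by $\pi$. Its length is $|\pi|+\mathcal O(\log T)$.

**Step 1: Fix the machine.**

Let $\mathsf M$ be a Turing machine over $\Sigma$ with three input tapes. They hold $\hat\pi$, the word $1^K$, and a concatenation $e^1\cdots e^d$. Each $e^i\in\{\pm1\}^K$ lists $K$ binary digits in the reversed form of Proposition B.2. Using $1^K$ as a ruler, $\mathsf M$ does the following.

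1. It extracts the $k$ leading binary digits from each $e^i$, obtaining a point $\xi\in G_k^d$.
2. It runs $\mathsf U(\pi,\xi)$ and pads the answer with zeros to $K$ digits.
3. It writes these digits in reverse order on an output tape, as symbols $0$ and $1$, and halts on the first symbol of that word.

The transition table of $\mathsf M$ does not depend on $d$, $k$, $K$ or $\pi$. Since $K\ge T$, it halts within $C_2dK$ steps, for an absolute integer $C_2$. We use the corresponding stack machine. After it halts, applying $V_K$ to the code of the right stack of the output tape gives $\mathsf U(\pi,\xi)$.

**Step 2: Read the input.**

Let $J$ be the least power of two with $J\ge2d+1$, and put $h=2^{-K-1}/J$. For $x\in[0,1]^d$, define

$$y_{i,t}=(1-2^{-K})x_i+th\qquad(1\le i\le d,\ 0\le t\le2d+1).$$

These numbers lie in $[0,1)$ and satisfy $|y_{i,t}-x_i|\le2^{-K}$.

Call $t\in\{0,\dots,2d\}$ *good* if none of the $d$ open intervals $(y_{i,t},y_{i,t+1})$ contains a multiple of $2^{-K}$. For fixed $i$, these intervals are disjoint and lie in an interval of length at most $2^{-K-1}$. Thus each coordinate spoils at most one $t$, and at least $d+1$ values of $t$ are good.

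For each $t\in\{0,\dots,2d\}$, compute

$$X_t=J\sum_{i=1}^d4^{-(i-1)K}\big(H_K(y_{i,t+1})-H_K(y_{i,t})\big).$$

Use Horner's rule with $D_K^2$, and multiply by $J$ at the end. If $t$ is good, Proposition B.2 gives $X_t=\langle e^1\cdots e^d\rangle$, where $e^i$ represents the first $K$ digits of $y_{i,t}$. The intermediate Horner values are then codes divided by $J$, so all calls are within their domains. The same proposition gives $\langle1^K\rangle=JH_K(h)$.

**Step 3: Run the machine and take the median.**

Assume for now that a register holds $\langle\hat\pi\rangle$. For each $t$, initialize the three input stacks with $\langle\hat\pi\rangle$, $\langle1^K\rangle$ and $X_t$, and all others with zero. Apply Run$_K$ exactly $C_2d$ times, and then apply $V_K$ to the output stack. Call the result $Y_t$.

If $t$ is good, then $Y_t=\mathsf U(\pi,\xi)$, where $\xi_i=2^{-k}\lfloor2^ky_{i,t}\rfloor$. Since

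$$\|x-\xi\|_\infty\le2^{-K}+2^{-k}\le2^{1-k},$$

we have $|Y_t-f(x)|\le\varepsilon$.

Let $\phi(x)$ be the median of $Y_0,\dots,Y_{2d}$. A majority of these numbers lie in $[f(x)-\varepsilon,f(x)+\varepsilon]$. So does $\phi(x)$, whatever the other values are.

**Step 4: Count the parameters.**

We obtain $h$ from $D_K(1)$ by repeated halving. Then $y_{i,0}=x_i-D_K(x_i)$, and the later $y_{i,t}$ follow by adding $h$. Each value of $t$ takes $\mathcal O(d)$ instructions. The median takes $\mathcal O(d^2)$ instructions, by bubble sort with $\min$ and $\max$. In total, we have $\mathcal O(d)$ registers and $\mathcal O(d^2)$ instructions, calling only $\varrho_s$.

Replace each call to $\varrho_s$ by its scheme from Proposition B.1. The result has $\mathcal O(d)$ registers and $\mathcal O(d^2m)$ instructions. It calls only $\varrho_{s-1}$, or nothing if $s=1$. By Lemma A.1, it is a NestNet of height at most $s$, width $\mathcal O(d)$, and size

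$$\mathcal O(d^4m+sm)=\mathcal O\big((d^4+s)T^{1/s}\big).$$

**Step 5: Load the program.**

For (c), load $\langle\hat\pi\rangle\in[-1,1]$ as a single parameter.

For (a), start from zero and apply $y\mapsto(y+a)/4$ for each symbol $a$ of $\hat\pi$, from last to first. This adds $\mathcal O(d^2|\hat\pi|)$ parameters. Since $\log T\le sT^{1/s}$, the bound follows.

For (b), put $p=|\hat\pi|$ and $b=\lceil\frac12\log(p+2)\rceil$. Divide $\hat\pi$ into $\lceil p/b\rceil$ blocks of length at most $b$. For each block $u$, the map $y\mapsto\langle u\rangle+4^{-|u|}y$ is a quantized network of height one, width $\mathcal O(1)$ and size $\mathcal O(b)$. There are fewer than $2^{b+1}$ distinct blocks.

Compose these maps as activations, from the last block to the first. This gives a NestNet of height at most two and size

$$\mathcal O(2^bb+\lceil p/b\rceil)=\mathcal O\big(p/\log(p+2)\big)=\mathcal O\big(|\pi|/\log(|\pi|+2)+\log T\big).$$

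Its value at zero is $\langle\hat\pi\rangle$. Since $s\ge3$, the outer network may call it. This proves (b) and completes the proof of Theorem A.3. ∎

## C Proof of Proposition B.1

We argue by induction on the level. All schemes in this section are quantized and have $\mathcal O(1)$ registers.

### C.1 Lemmas for proving Proposition B.1

The first lemma treats the smallest scale.

**Lemma C.1.** Each routine of scale $1$ is computed on its domain by a scheme with $\mathcal O(1)$ instructions and no calls.

*Proof.* This is clear for $D_1$, $\tau$ and $H_1=\tau/2$. Put $\gamma(y)=\sigma(y)-\sigma(y-1)$ and

$$\operatorname{top}(X)=\gamma(16X-\tfrac32)-\gamma(-16X-\tfrac32).$$

If $X=\langle z\rangle$, then $|16X-4z_1|\le\frac43$. Checking the three values of $z_1$ gives $\operatorname{top}(X)=z_1$. Thus $V_1(X)=\operatorname{top}(X)/2$ and $P_1(X)=4X-\operatorname{top}(X)$.

Given $X=\langle a_1\cdots a_\kappa z\rangle$, apply these maps $\kappa$ times to obtain $a\in\Sigma^\kappa$ and $y=\langle z\rangle$. Then

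$$S_{1,i}(X)=-1+\sum_{b\in\Sigma^\kappa}\sigma\Big(1+\langle\delta_i(b)\rangle+4^{-|\delta_i(b)|}y-2\|a-b\|_1\Big).$$

Indeed, the first three terms inside $\sigma$ add up to $1+\langle\delta_i(b)z\rangle\in[\frac23,\frac43]$. Hence only the term $b=a$ survives. ∎

The second lemma enlarges the scale.

**Lemma C.2.** Each routine of scale $mB$ is computed on its domain by a scheme with $\mathcal O(m)$ instructions that calls routines of scale $B$. For inputs in that domain, every call has its argument in the domain of the called routine.

*Proof.* We have $D_{mB}=D_B^m$, $P_{mB}=P_B^m$ and $\tau^{mB}=(\tau^B)^m$.

Set $H_0=V_0=0$. Splitting the defining sums gives

$$H_{(j+1)B}(x)=D_B\big(H_{jB}(x)\big)+H_B\big(\tau^{jB}(x)\big),$$

$$V_{(j+1)B}(X)=D_B\big(V_{jB}(X)\big)+V_B\big(P_B^j(X)\big).$$

Each recursion maintains an accumulator in $[-1,1]$ and one iterate of the input. It takes $\mathcal O(1)$ instructions for each $j=0,\dots,m-1$.

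It remains to compute $S_{mB,i}$ at $\langle u^1\cdots u^\kappa z\rangle$, where $|u^j|=mB$. By the formulas for $D_{mB}$ and $P_{mB}$, the operations Split$_{mB}$ and Join$_{mB}$ take $\mathcal O(m)$ instructions each. Use $\kappa$ splits and $\kappa$ joins to form

$$\langle u^1z\rangle,\dots,\langle u^\kappa z\rangle.$$

Apply Run$_B$ to these codes $m$ times, at $\mathcal O(1)$ instructions each. The machine has now made $mB$ steps. By the definition of $S_{mB,i}$, the $i$-th code is the required value. ∎

The third lemma merges several functions into one.

**Lemma C.3.** Let $\operatorname{cl}(y)=\max\{-1,\min\{1,y\}\}$. Given $F_1,\dots,F_q:\mathbb R\to\mathbb R$, define

$$\varrho(x)=-1+\sum_{a=1}^q\sigma\Big(1+\operatorname{cl}\big(F_a(x-4a)\big)-\sigma\big(|x-4a|-1\big)\Big).$$

Then $\varrho(4a+y)=F_a(y)$ whenever $|y|\le1$ and $|F_a(y)|\le1$.

*Proof.* At $x=4a+y$, the $a$-th summand is $1+F_a(y)$. For $a'\ne a$ we have $|x-4a'|\ge3$, so the $a'$-th summand vanishes. ∎

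### C.2 Detailed proof of Proposition B.1

For $t=1$, insert the schemes of Lemma C.1 into those of Lemma C.2. This gives functions $F_1,\dots,F_q$ on $\mathbb R$ that extend the routines of scale $m$. Each is computed with $\mathcal O(m)$ instructions and no calls. Define $\varrho_1$ by Lemma C.3.

Suppose $\varrho_{t-1}$ serves scale $B=m^{t-1}$. In the schemes of Lemma C.2, replace each call $g_{B,a}(y)$ by $\varrho_{t-1}(4a+y)$. The resulting functions $F_1,\dots,F_q$ extend the routines of scale $m^t$. Define $\varrho_t$ by Lemma C.3, so that it serves scale $m^t$.

Since $q$ is an absolute constant, the scheme for $\varrho_t$ has $\mathcal O(1)$ registers and $\mathcal O(m)$ instructions. It calls only $\varrho_{t-1}$. ∎

## D Proof of Theorem A.4

The aim is to decide the signs of neurons without carrying all their digits through every instruction.

### D.1 Lemmas for proving Theorem A.4

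We use the following result of Eisenbrand and Rote, combined with fast integer multiplication.

**Theorem D.1** ([6]). Fix $r$. Given a nonsingular $r\times r$ integer matrix with entries of at most $\beta$ bits, a shortest nonzero vector of the lattice it generates can be computed with $\beta(\log(\beta+2))^{\mathcal O(1)}$ bit operations. The constants depend on $r$.

By Minkowski's theorem, this vector has Euclidean norm at most $\sqrt r\,|\det|^{1/r}$. In the next two lemmas, $r$ is fixed and all constants may depend on it.

The first lemma is the construction of Frank and Tardos [7], implemented with Theorem D.1.

**Lemma D.2.** Let $v\in\mathbb Z^r$ have $\beta$-bit entries, and let $t\in\mathbb N^+$. In time $\widetilde{\mathcal O}(\beta+t)$, one can compute $\bar v\in\mathbb Z^r$ with $\mathcal O(t)$-bit entries such that

$$\operatorname{sgn}(a\cdot\bar v)=\operatorname{sgn}(a\cdot v)\qquad\text{for all }a\in\mathbb Z^r\text{ with }\|a\|_1\le2^t.$$

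*Proof.* We may assume $v\ne0$. Put $\mu=\|v\|_\infty$ and $F=(r+1)2^{t+1}$. The lattice

$$\big\{\big(F^{r+1}(\lambda v-\mu p),\ \mu\lambda\big):p\in\mathbb Z^r,\ \lambda\in\mathbb Z\big\}$$

has determinant $(F^r\mu)^{r+1}$. A shortest vector therefore yields $(p,\lambda)\ne0$ such that $v'=\lambda v-\mu p$ satisfies

$$\|v'\|_\infty\le2^{-t-1}\mu,\qquad|\lambda|\le(r+1)F^r.$$

If $\lambda=0$, the first inequality forces $p=0$. So we may take $\lambda>0$. The same inequality gives $\|p\|_\infty\le\lambda$.

If $v_i\in\{0,\pm\mu\}$, then $v_i'$ is a multiple of $\mu$ of modulus less than $\mu$, and hence zero. Thus $v'$ has strictly smaller support than $v$.

For integer $a$ with $\|a\|_1\le2^t$, we have

$$\lambda\,a\cdot v=\mu\,a\cdot p+a\cdot v',\qquad|a\cdot v'|\le\mu/2.$$

So $a\cdot v$ has the sign of $a\cdot p$ if that integer is nonzero, and the sign of $a\cdot v'$ otherwise.

Repeat the construction with $v'$ until the zero vector is reached. This produces vectors $p^1,\dots,p^j$ with $j\le r$. The sign of $a\cdot v$ is that of the first nonzero number among $a\cdot p^1,\dots,a\cdot p^j$, and is zero if there is none.

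All these integers have modulus at most $E=2^t(r+1)F^r$. Therefore

$$\bar v=\sum_{i=1}^j(E+1)^{j-i}p^i$$

has the required signs, and its entries have $\mathcal O(t)$ bits. Each of the at most $r$ rounds works with integers of $\mathcal O(\beta+t)$ bits, which gives the time bound. ∎

Consider a quantized scheme $\Pi$ without calls, of length $t$, started from a register vector $v$. Each instruction multiplies the current vector by a matrix $A$. For a ReLU instruction, take $A$ to be the identity if the register is positive, and the matrix that clears the register otherwise. In all cases, $2A$ is an integer matrix with absolute row sums at most $4$.

Let $M(\Pi,v)$ be the product of these matrices $2A$. The final register vector is $2^{-t}M(\Pi,v)v$. Each ReLU decision tests the sign of a row of a partial product against $v$. Induction along $\Pi$ therefore shows:

$$M(\Pi,v)\text{ depends on }v\text{ only through the signs of }a\cdot v\text{ for integer }a\text{ with }\|a\|_1\le4^t. \tag{4}$$

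**Lemma D.3.** If $\Pi$ has $r$ registers and $L$ instructions, and $v\in\mathbb Z^r$ has $\beta$-bit entries, then $M(\Pi,v)$ can be computed in time $\widetilde{\mathcal O}(L+\beta)$.

*Proof.* A single instruction needs at most a sign test. For a scheme of length $t\ge2$, let $\Pi_1$ and $\Pi_2$ be its two halves, and proceed as follows.

1. Compute $\bar v$ by Lemma D.2, with $2t$ in place of $t$.
2. Recursively compute $M_1=M(\Pi_1,\bar v)$.
3. Recursively compute $M_2=M(\Pi_2,M_1\bar v)$.
4. Return $M_2M_1$.

By (4), $M(\Pi,v)=M(\Pi,\bar v)$. The vector $M_1\bar v$ is a positive multiple of the register vector that $\Pi_1$ produces from $\bar v$. Positive scaling changes no decision, so the returned matrix is correct.

The entries of $\bar v$, $M_1$, $M_1\bar v$ and $M_2$ have $\mathcal O(t)$ bits. Thus every recursive invocation of length $t$ receives $\mathcal O(t)$ bits and spends time $\widetilde{\mathcal O}(t)$ outside its two subcalls. The initial invocation spends $\widetilde{\mathcal O}(L+\beta)$.

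There are $\mathcal O(\log(L+1))$ levels of recursion, and the lengths on each level add up to at most $L$. Pending data are kept on a stack, and the instructions are read once, in order. The time bound follows. ∎

### D.2 Detailed proof of Theorem A.4

**Step 1: Prove (a).**

The unfolding has $\Lambda\le C2^n$ instructions. On input $\xi$, all register contents are dyadic numbers with $\mathcal O(\Lambda+k)$ bits. Writing down the unfolding and running it directly takes time polynomial in $2^n+k$.

**Step 2: Prove (b).**

The unfolding has a fixed number $r\le d+1+2sw$ of registers and length $\mathcal O(n^s)$.

It can be written down in time $\widetilde{\mathcal O}(n^s)$. Indeed, a depth-first traversal enters networks of positive height at most $1+n+\dots+n^{s-1}$ times. For each entry, it takes time $\widetilde{\mathcal O}(n)$ to locate the network in the description, read its outer part, and return to the caller.

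Now apply Lemma D.3 to $v=2^k(\xi,1,0,\dots,0)$. The value $\phi(\xi)$ is the output coordinate of $2^{-\Lambda-k}M(\Pi,v)v$.

**Step 3: Prove (c).**

The number of registers is no longer bounded. We use instead the fact that each activation has a single input.

Let $\varrho$ be a scalar subnetwork of height at most $h\le s-1$, and let $y\in\mathbb Q$. Freeze the ReLU decisions made by the unfolding of $\varrho$ at $y$. Every register then becomes an affine function of the input, whose coefficients are dyadic numbers with $\mathcal O(n^h)$ bits. Call the affine function in the output register the *active piece* of $\varrho$ at $y$. Its value at $y$ is $\varrho(y)$.

We claim that if $y=p_1/p_2$, with $\beta$-bit integers $p_1$ and $p_2>0$, the active piece can be found in time

$$\widetilde{\mathcal O}(\beta+n^{h+1}). \tag{5}$$

For $h=0$, a sign test suffices. Let $h\ge1$. Up to positive scaling, the unfolding starts from $(p_1,p_2,0,\dots,0)$, and its length is at most some $t=\mathcal O(n^h)$. As in (4), its decisions depend only on the signs of $a_1p_1+a_2p_2$ for integers with $|a_1|+|a_2|\le4^t$.

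Lemma D.2 with $r=2$ gives a pair $(\bar p_1,\bar p_2)$ with $\mathcal O(n^h)$ bits and the same signs. In particular, $\bar p_2>0$. The input $\bar y=\bar p_1/\bar p_2$ causes the same decisions as $y$, and so has the same active piece.

Traverse the outer network of $\varrho$ at $\bar y$, keeping the affine function of each neuron. At an activation, evaluate the incoming affine function at $\bar y$, find the active piece recursively, and compose. This uses $\mathcal O(n)$ arithmetic operations on numbers with $\mathcal O(n^h)$ bits, and at most $n$ recursive calls. By induction, each call takes time $\widetilde{\mathcal O}(n^h)$, including the time to locate the subnetwork. This proves (5).

Finally, evaluate the outer network of $\phi$ directly at $\xi$. All values have $\mathcal O(n^s+k)$ bits. There are $\mathcal O(n)$ arithmetic operations and at most $n$ activations. By (5) with $h=s-1$, each takes time $\widetilde{\mathcal O}(n^s+k)$. This proves (c) and completes the proof of Theorem A.4. ∎
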